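# Age of Information with Non-Monotone Distortion Constraints: Periodic Ramps and Aperiodic Forced Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the update system of Bastopcu and Ulukus, an update requested at age $y$ must be processed for a time of at least $g(y)$ to meet a distortion constraint. That time becomes the age upon delivery, so back-to-back updating iterates the map $g$. We ask how complicated a long-run optimal policy can be. Let $g$ be any lower semicontinuous function that admits a periodic policy, and let the age penalty be continuous, nondecreasing and unbounded. If updates have a positive price, or if they are free and $g(0)>0$, we prove that some optimal policy is a periodic *ramp*: the request ages increase, and a single fast update restarts the cycle. Under a strictly feasible budget on the update rate, two ramps suffice. For linear age and monotone $g$, uniform updating is within a factor $3(1+\sqrt6)/10\approx1.035$ of the priced optimum, and this constant is sharp. For tent-shaped $g$, every period occurs and no constant factor holds. Finally, if exactly $N$ updates must be sent, we construct continuous $g$ for which no time sharing of finitely many periodic policies is asymptotically optimal.

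## I. Introduction

The age of information is the time elapsed since the newest update at a receiver was generated [2]. It has become a standard objective in sampling, caching and computation systems [3].

We study the model of Bastopcu and Ulukus [1], in which a receiver requests updates from a provider. Longer processing lowers the distortion of an update, and the distortion that the receiver tolerates depends on its age at the time of the request. A request at age $y$ therefore needs a minimum processing time $g(y)$.

Two opposite requirements are motivated in [1]. A stale receiver may demand a more accurate update, which makes $g$ increasing. It may instead accept a rough one, which makes $g$ decreasing. One receiver can do both: it may ask for more accuracy as its information ages, and relax the requirement once the delay becomes urgent. Then $g$ is not monotone.

The model contains a feedback loop. The request age determines the processing time, which in turn bounds the next request age:
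$$y_{i+1}\ge g(y_i).$$
The minimum of the two age-dependent constraints in [1] can, with steeper slopes, be a chaotic tent map. This raises the question that we answer here: *does an age-optimal policy inherit the dynamical complexity of the constraint?*

The answer depends on whether the receiver may decline updates. If it may, then under the conditions in the abstract, some optimal policy repeats $n$ request ages with
$$g(y_n)\le y_1<g(y_1)\le y_2<g(y_2)\le\dots\le y_n .$$
The first $n-1$ updates have increasing quality, and the last is a low-quality update that resets the age (Theorem 1). With a strictly feasible rate budget, the receiver runs one ramp and then a second (Theorem 2).

In the priced problem, period one suffices for nondecreasing $g$ and period two for nonincreasing $g$. For linear age we find the largest possible gain from period two (Theorem 3), and we solve the tent-shaped case for small prices (Theorem 4). If the receiver must take exactly $N$ updates, periodicity fails: a continuous $g$ can force optimal schedules to follow a prescribed aperiodic family of binary patterns (Theorem 5). All our results concern long horizons.

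### A. Related Work

The closest work is [1]. It solves the finite-horizon problem with exactly $N$ updates for constant $g$, for $g(y)=\alpha y$, and for $g(y)=(c-\alpha y)^+$ with $\alpha<1/2$. Tang *et al.* [4] consider several files with nondecreasing concave update durations, and solve a relaxation in which uniform spacing is imposed. Yao, Wang and Shroff [5] treat a slotted model whose distortion requirement tightens with age, and show that a mixture of two threshold policies is optimal. In all three, the dependence on age is monotone.

Optimal waiting with exogenous random service times is studied in [6], [7]. Wegener and Jorswieck [8] show that periodic schedules can beat constant ones when blocklengths are chosen without feedback. There the effect comes from packet errors.

Our problem also resembles ergodic optimization [9]. For expanding maps, optimal orbits are periodic for generic Lipschitz costs [10], but not for all costs. Our periodicity theorem needs neither expansion nor genericity. It rests on the option to wait and on a monotonicity property of the age cost (Lemma 1).

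We use several standard tools: Dinkelbach's linearization of a ratio [11], the removal of cycles from a walk [12], the reconnection of jobs with one state variable [13], and Lagrangian mixing of two policies [14]. Section V combines the covering argument of Li and Yorke [15] with a familiar device from ergodic optimization, namely penalizing the distance to a chosen invariant set.

## II. System Model and Problem Formulation

The age $a(t)$ starts at $0$ and grows at unit rate. Update $i$ is requested at age $y_i$ and processed for a time $c_i$. On its delivery the age drops to $c_i$. The provider handles one request at a time.

Let $D(c)$ be the distortion, which is decreasing in $c$, and let $f(y)$ be the allowable distortion. We write the constraint $D(c)\le f(y)$ as $c\ge g(y)$. Throughout, we assume the following.

- The function $g:[0,\infty)\to[0,\infty]$ is lower semicontinuous. This holds whenever $D$ and $f$ are continuous.
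- There is a $y>0$ with $g(y)\le y$. This is necessary for a periodic policy to exist, as its largest request age has this property.
- The age penalty $p:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and unbounded. *Linear age* means $p(a)=a$.

An *update* is a pair $(y,c)$ of finite nonnegative numbers with $c\ge g(y)$. It is *slow* if $c>y$ and *fast* otherwise. A *chain* is a finite sequence of updates with $y_{i+1}\ge c_i$. A *schedule* of horizon $T$ is a chain of $N$ updates and a final age $y_{N+1}\ge c_N$, with $\sum_{i=1}^{N+1}y_i=T$.

Put $P(x)=\int_0^xp$ and $W(y,c)=P(y+c)-P(c)$. Between deliveries $i-1$ and $i$, the age rises from $c_{i-1}$ to $y_i+c_i$, where $c_0=0$. Hence
$$A_T=\int_0^Tp(a(t))\,dt=\sum_{i=1}^NW(y_i,c_i)+P(y_{N+1}).\tag{1}$$
For linear age, $W(y,c)=y^2/2+yc$, and (1) is the objective of [1].

We consider three problems.

- *Priced updates:* $V_\kappa(T)$ is the infimum of $A_T+\kappa N$, where $\kappa\ge0$ and $N$ is free.
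- *Budgeted updates:* $V_\le(T,N)$ is the infimum of $A_T$ with at most $N$ updates.
- *Forced updates:* $V_=(T,N)$ is the infimum of $A_T$ with exactly $N$ updates, as in [1].

A *ramp* $\pi$ is a sequence of $n\ge1$ updates with $y_n>0$ and
$$c_n\le y_1\le c_1\le y_2\le\dots\le c_{n-1}\le y_n.\tag{2}$$
A ramp can be repeated indefinitely. For $n=1$, condition (2) reads $c_1\le y_1$, and we call the policy *uniform*. The update rate and average cost of a ramp are
$$\nu(\pi)=\frac{n}{\sum_iy_i},\qquad J_\kappa(\pi)=\frac{\sum_iW(y_i,c_i)}{\sum_iy_i}+\kappa\,\nu(\pi).$$
Let $\lambda(\kappa)$ be the infimum of $J_\kappa$ over ramps, and $U(\kappa)$ its infimum over uniform policies. Then $0\le\lambda(\kappa)\le U(\kappa)<\infty$.

## III. General Allowable Distortion

### A. Priced Updates

Define the cost per unit time of an update, and its excess over a level $\ell$, by
$$R_\kappa(y,c)=\int_0^1p(c+uy)\,du+\frac\kappa y,\qquad \Psi(y,c)=W(y,c)+\kappa-\ell y .$$
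We set $0/0=0$ and $\kappa/0=\infty$ for $\kappa>0$. Then $R$ is lower semicontinuous in $(\kappa,y,c)$. We have $\Psi=y(R_\kappa-\ell)$ for $y>0$, and $\Psi=\kappa\ge0$ for $y=0$. A fast update with $y>0$ is itself a uniform policy, so it has $R_\kappa\ge U(\kappa)$.

The first lemma says that an update which jumps over the request age of a fast update costs at least as much per unit time.

**Lemma 1.** *If $m\le y\le M\le c$, then $R_\kappa(y,c)\ge R_\kappa(M,m)$.*

**Proof:** The inequality $c+uy\ge m+uM$ holds at $u=0$ and $u=1$, and hence on $[0,1]$. The penalty $p$ is nondecreasing, and $\kappa/y\ge\kappa/M$. ∎

This comparison lets us cut any chain into ramps.

**Lemma 2.** *Let $\ell\le U(\kappa)$. From a chain, delete all updates with $y=0$ and all slow updates with $R_\kappa\ge\ell$. The remaining updates can be partitioned into ramps and one, possibly empty, chain of slow updates.*

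**Proof:** Deleting an update with $y_i\le c_i$ leaves a chain, because $c_{i-1}\le y_i\le c_i\le y_{i+1}$. After the deletions, every slow update has $R_\kappa<\ell$ and every fast update has $R_\kappa\ge\ell$.

Suppose that a fast update remains, and let $j$ be the last one. Let $k\ge j$ be the largest index such that $y_i\le y_j$ for all $j\le i\le k$. We claim that $c_k\le y_j$. This is clear if $k=j$. If $k>j$, the updates after $j$ are slow, so
$$c_j\le y_{j+1}<c_{j+1}\le\dots\le y_k<c_k.\tag{3}$$
If $c_k>y_j$, then $c_j\le y_k\le y_j<c_k$. Lemma 1 gives $R_\kappa(y_k,c_k)\ge R_\kappa(y_j,c_j)\ge\ell$, which is impossible for a remaining slow update. This proves the claim.

By (3) and the claim, the updates $j+1,\dots,k,j$, in this order, form a ramp. Removing them leaves a chain: if updates $j-1$ and $k+1$ both exist, then $c_{j-1}\le y_j<y_{k+1}$. We repeat this step until no fast update remains. ∎

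The decomposition yields a lower bound for every schedule.

**Lemma 3.** *Suppose that $\kappa>0$ or $g(0)>0$. If $\ell\le\lambda(\kappa)$ and $\ell<U(\kappa)$, there is a constant $B$ such that every schedule of every horizon satisfies $A_T+\kappa N\ge\ell T-B$.*

**Proof:** We may assume $\ell\ge0$. By (1),
$$A_T+\kappa N-\ell T=\sum_{i=1}^N\Psi(y_i,c_i)+\big[P(y_{N+1})-\ell y_{N+1}\big].$$
The bracket is bounded below, since $p$ is unbounded. Apply Lemma 2. Each deleted update has $\Psi\ge0$, and each ramp $\pi$ contributes $(J_\kappa(\pi)-\ell)\sum_i y_i\ge0$.

The remaining chain of slow updates lies in
$$E=\{(y,c):\ 0\le y\le c,\ c\ge g(y),\ R_\kappa(y,c)\le\ell\}.$$
This set is closed by lower semicontinuity. It lies in $[0,b]^2$ for any $b$ with $p(b)>\ell$. It contains no point $(y,y)$ with $y>0$, because $\ell<U(\kappa)$. It does not contain $(0,0)$, by the hypothesis on $\kappa$ and $g$.

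Thus $c-y\ge\delta$ on $E$ for some $\delta>0$. A chain in $E$ therefore has at most $b/\delta$ updates, each with $\Psi\ge-\ell b$. ∎

It remains to show that a best ramp exists. The difficulty is that ramps can be arbitrarily long. Call a ramp *pruned at price $\kappa$* if $R_\kappa(y_i,c_i)<J_\kappa(\pi)$ for all $i<n$. An update that violates this has $\Psi\ge0$ at level $\ell=J_\kappa(\pi)$. Deleting it leaves a ramp of no greater cost, so every ramp can be pruned.

**Lemma 4.** *Let $\kappa_j\to\kappa$, and let $\pi_j$ be ramps pruned at prices $\kappa_j$. Suppose that $J_{\kappa_j}(\pi_j)\to\ell<\infty$ and $\nu(\pi_j)\to\rho<\infty$. Then some ramp $\pi^-$ has $J_\kappa(\pi^-)\le\ell$ and $\nu(\pi^-)\le\rho$. If $\kappa>0$, some ramp $\pi^+$ has $J_\kappa(\pi^+)\le\ell$ and $\nu(\pi^+)\ge\rho$.*

**Proof:** Let $\bar\ell$ bound the costs, and choose $b$ with $p(b)>\bar\ell$. We suppress the index $j$ on the entries of $\pi_j$. Pruning gives $y_i\le c_i<b$ for $i<n$. Moreover,
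$$P(y_n)\le W(y_n,c_n)\le\bar\ell\,(y_n+nb).$$
Since $P(x)/x\to\infty$, the age $y_n$ is bounded if $n$ is bounded, and $y_n=o(n)$ if $n\to\infty$.

Suppose first that $n$ is constant along a subsequence. Then a further subsequence of the ramps converges. The limit satisfies (2), has $c_i\ge g(y_i)$ by lower semicontinuity, and has positive duration because $\rho<\infty$. It has cost $\ell$ and rate $\rho$, so it serves as both $\pi^-$ and $\pi^+$.

Otherwise $n\to\infty$. The mean of the $y_i$ is at most $b+o(1)$, so $\rho>0$ and this mean tends to $1/\rho$. By (2), $\sum_{i<n}(c_i-y_i)\le b$. Hence all but at most $\sqrt n$ indices $i<n$ satisfy $c_i-y_i\le b/\sqrt n$. The mean of $y_i$ over these indices also tends to $1/\rho$.

Among these indices, choose one with $y_i$ at least their mean and one with $y_i$ at most their mean. Along a subsequence, the two updates converge to updates $(v,v)$ and $(w,w)$ with $w\le1/\rho\le v$. Both have $R_\kappa\le\ell$. Take $\pi^-=(v,v)$. If $\kappa>0$, finiteness of $R_\kappa$ forces $w>0$, and we take $\pi^+=(w,w)$. ∎

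We can now prove the main result.

**Theorem 1.** *Suppose that $\kappa>0$ or $g(0)>0$. Then $\lambda(\kappa)$ is attained by a pruned ramp with $c_i=g(y_i)$ for all $i$ and $y_i<c_i$ for $i<n$. Moreover,*
$$V_\kappa(T)=\lambda(\kappa)\,T+o(T).$$
*If $\lambda(\kappa)<U(\kappa)$, the error is $O(1)$.*

**Proof:** Take a minimizing sequence of pruned ramps. We first check that their rates are bounded. If $\kappa>0$, then $\nu\le J_\kappa/\kappa$. If $g(0)>0$, there is an $\eta>0$ with $g>\eta$ on $[0,\eta]$. In every ramp we then have $y_n>\eta$ and $y_i>\eta$ for $i\ge2$, so $\nu\le2/\eta$. Lemma 4, applied to a subsequence, gives an optimal ramp, which we prune.

Suppose that $g(y_i)\le y_i$ for some $i<n$. If $y_i>0$, the uniform policy $(y_i,y_i)$ costs at most $R_\kappa(y_i,c_i)<\lambda(\kappa)$, a contradiction. If $y_i=0$, then $g(0)=0$, and pruning forces $\kappa=0$, contrary to the hypothesis. Thus $g(y_i)>y_i$ for $i<n$. As in [1, Lemmas 1 and 3], we now lower every $c_i$ to $g(y_i)$. The result is still a pruned optimal ramp.

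Repeating this ramp $\lfloor(T-c_n)/\sum_iy_i\rfloor$ times gives $V_\kappa(T)\le\lambda(\kappa)T+O(1)$. For the lower bound, apply Lemma 3 with any $\ell<\lambda(\kappa)$, or with $\ell=\lambda(\kappa)$ when $\lambda(\kappa)<U(\kappa)$. ∎

Any infinite policy, cut at time $T$ with its unfinished update discarded, is a schedule. The ramp is therefore optimal among all policies, including aperiodic ones. It also has a memoryless implementation: request whenever the provider is idle and the age belongs to the finite set $\{y_1,\dots,y_n\}$.

The hypothesis of Theorem 1 cannot be dropped. For linear age, $\kappa=0$ and $g(y)=y/2$, the infimum over ramps is $0$ and is not attained.

### B. Budgeted Updates

We next replace the price by a budget of $r$ updates per unit time.

**Theorem 2.** *Let $r>0$, and suppose that $g(y)\le y$ for some $y>1/r$. Then*
$$\lim_{T\to\infty}\frac{V_\le(T,\lfloor rT\rfloor)}{T}=\Delta(r):=\max_{\kappa\ge0}\,[\lambda(\kappa)-\kappa r].$$
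*The limit is achieved by repeating one ramp and then at most one other. If $\Delta(r)>\lambda(0)$, these schedules use $N_T=rT-O(1)$ updates, and $V_=(T,N_T)/T\to\Delta(r)$ as well.*

**Proof:** The function $\lambda$ is a finite-valued infimum of increasing affine functions. It is thus concave, nondecreasing and upper semicontinuous, and hence continuous on $[0,\infty)$. By hypothesis some uniform policy has rate below $r$, so $\lambda(\kappa)-\kappa r\to-\infty$. Let $\kappa^*$ be a maximizer.

For every $\kappa>0$ we have $V_\le(T,\lfloor rT\rfloor)\ge V_\kappa(T)-\kappa rT$. Theorem 1 and continuity give the lower bound $\Delta(r)$.

For $\kappa>0$, let $\pi_\kappa$ be the ramp of Theorem 1. The inequality $\lambda(\kappa^*)\le J_{\kappa^*}(\pi_\kappa)$ and the choice of $\kappa^*$ give
$$(\kappa-\kappa^*)\,\nu(\pi_\kappa)\le\lambda(\kappa)-\lambda(\kappa^*)\le(\kappa-\kappa^*)\,r.\tag{4}$$
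Thus $\nu(\pi_\kappa)\le r$ for $\kappa>\kappa^*$. Letting $\kappa\downarrow\kappa^*$ in Lemma 4 gives a ramp $\pi^-$ that is optimal at price $\kappa^*$ and has rate at most $r$. If $\kappa^*=0$, this ramp alone achieves $\Delta(r)$.

If $\kappa^*>0$, then (4) gives $r\le\nu(\pi_\kappa)\le\lambda(\kappa)/\kappa$ for $0<\kappa<\kappa^*$. Letting $\kappa\uparrow\kappa^*$ gives a ramp $\pi^+$ that is optimal at price $\kappa^*$ and has rate at least $r$. Choose time fractions for the two ramps so that the mean rate is $r$. The mean penalty is then $\lambda(\kappa^*)-\kappa^*r=\Delta(r)$.

Run first the ramp whose final processing time is smaller. By (2), the other ramp can follow it. Let $C$ be the larger final processing time. Split $T-C$ according to the time fractions, and round both numbers of periods down. This schedule respects the budget, uses $rT-O(1)$ updates, and has $A_T=\Delta(r)T+O(1)$.

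Finally, $\Delta(r)>\lambda(0)$ implies $\kappa^*>0$, which gives the last assertion. ∎

## IV. Monotone and Tent-Shaped Allowable Distortion

We now determine how long an optimal ramp must be, and how much it gains over uniform updating.

### A. Allowable Distortion Is Monotone in the Age

**Theorem 3.** *Suppose that $\kappa>0$ or $g(0)>0$.*

1. *If $g$ is nondecreasing, a uniform policy is optimal.*
2. *If $g$ is nonincreasing, a ramp with at most two updates is optimal.*
3. *If $g$ is nonincreasing and the age is linear, then*
$$U(\kappa)\le\frac{3(1+\sqrt6)}{10}\,\lambda(\kappa).$$
*Equality holds for some such $g$ at $\kappa=0$.*

**Proof:** Take the ramp of Theorem 1. If $n\ge2$, then $y_1<y_n$ and $g(y_n)\le y_1<g(y_1)$, so $g$ is not nondecreasing. If $n\ge3$, then $y_1<y_2$ and $g(y_1)\le y_2<g(y_2)$, so $g$ is not nonincreasing. This proves parts 1 and 2.

For part 3, write $\lambda=\lambda(\kappa)$ and $U=U(\kappa)$, and assume $\lambda<U$. Rescale time, and $\kappa$ accordingly, so that $U=3/2$. The optimal ramp is $(y,c),(M,m)$ with $m\le y<c\le M$. We have $y>0$, since otherwise $\lambda\ge R_\kappa(M,m)\ge U$.

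As $g(c)\le g(y)=c$, both $(c,c)$ and $(M,m)$ are uniform policies. Hence
$$\frac32\le\frac{3c}2+\frac\kappa c,\qquad \frac32\le\frac M2+y+\frac\kappa M.\tag{5}$$
Pruning gives $R_\kappa(y,c)<U\le R_\kappa(c,c)$, which simplifies to $\kappa<yc/2$. The first inequality in (5) then gives $3/2<2c$, so $M\ge c>3/4$. It follows from (5) that
$$yc\ge y-\frac{2\kappa}3,\qquad y+M\ge3-y-\frac{8\kappa}3.$$

Let $\tau=5/2-\sqrt6$. Then $0<\tau<1/8$, and
$$\tau(3-y)-\tfrac12y(1-y)=\tfrac12(y-3+\sqrt6)^2\ge0.$$
Using $R_\kappa(M,m)\ge U$, we obtain
$$\begin{aligned}(U-\lambda)(y+M)&\le\tfrac32y-\tfrac12y^2-yc-\kappa\\&\le\tfrac12y(1-y)-\tfrac\kappa3\\&\le\tau\left(3-y-\tfrac{8\kappa}3\right)\le\tau(y+M).\end{aligned}$$
Thus $\lambda\ge\sqrt6-1$, and $U/\lambda\le3(1+\sqrt6)/10$.

For equality, take $\kappa=0$, $m=3-\sqrt6$ and $M=2\sqrt6-3$. Let $g=1$ on $[0,M)$ and $g=m$ on $[M,\infty)$. Then $U=\min\{3/2,\,M/2+m\}=3/2$. The ramp $(m,1),(M,m)$ has duration $\sqrt6$ and total age $6-\sqrt6$, so its cost is $\sqrt6-1$. ∎

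### B. Allowable Distortion First Decreases and Then Increases

Consider linear age and
$$g(y)=\alpha\min\{y,(1-y)^+\},\qquad\alpha>1.\tag{6}$$
For $\alpha=2$ this is the full tent map on $[0,1]$. For integers $k\ge0$, put
$$\theta_k=\frac{\alpha+1}{(4\alpha+2)(\alpha-1)}\cdot\frac{\alpha^k-1}{\alpha^k+1},$$
and let $\lambda_k$ be the positive root of $\theta_kx^2+x=\frac12+(k+1)\kappa$.

**Theorem 4.** *For (6) with linear age and $0<\kappa\le1/4$, we have $U(\kappa)=\frac12+\kappa$ and $\lambda(\kappa)=\min_k\lambda_k$. For a minimizing $k$, an optimal ramp requests at the ages*
$$y_i=\frac{(\alpha+1)\,\alpha^{i-1}}{(2\alpha+1)(\alpha^k+1)}\,\lambda_k\quad(1\le i\le k),\qquad y_{k+1}=1.\tag{7}$$
*For every $\alpha>1$ and $n\ge1$, there is a price at which the shortest optimal periodic policy has exactly $n$ updates per period. The ratio $U(\kappa)/\lambda(\kappa)$ is unbounded over $1<\alpha\le2$ and $0<\kappa\le1/4$.*

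**Proof:** A uniform policy must request at an age $M\ge\alpha/(1+\alpha)$. Its least cost, $M/2+\alpha(1-M)^++\kappa/M$, is minimized at $M=1$. So $U(\kappa)=\lambda_0=\frac12+\kappa\le\frac34$.

*Lower bound.* Put $\ell=\lambda(\kappa)$, and consider any optimal ramp of the form in Theorem 1, with $k+1$ updates. We show that $\ell\ge\lambda_k$. This is clear for $k=0$, so let $k\ge1$. For $i\le k$, pruning gives $\frac32y_i<\ell\le\frac34$. Hence $y_i<\frac12$ and $c_i=\alpha y_i$.

The last update $(M,m)$ has $m\le y_1<\ell$. Therefore
$$\Psi(M,m)-\Psi(1,0)=\begin{cases}(M-1)\left(\frac{M+1}2-\ell\right),&M\ge1,\\[2pt](1-M)\left(\alpha-\frac{M+1}2+\ell-m\right),&M<1,\end{cases}$$
is nonnegative.

Let $S=\sum_{i=1}^k\alpha^i$ and $Q=\sum_{i=1}^k\alpha^{2i}$, so that $\theta_k=S^2/((4\alpha+2)Q)$. Let $s=\sum_{i\le k}y_i$. The sequence $y_i/\alpha^i$, $i\le k$, is nondecreasing. Chebyshev's sum inequality with weights $\alpha^i$ gives $\sum_{i\le k}\alpha^iy_i\ge Qs/S$. By Cauchy–Schwarz, $\sum_{i\le k}y_i^2\ge Qs^2/S^2$. Since $\Psi$ sums to zero over the ramp,
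$$\begin{aligned}0&\ge\tfrac12+(k+1)\kappa-\ell+\left(\alpha+\tfrac12\right)\frac{Qs^2}{S^2}-\ell s\\&\ge\tfrac12+(k+1)\kappa-\ell-\theta_k\ell^2.\end{aligned}$$
Thus $\ell\ge\lambda_k$.

*Achievability.* The $\theta_k$ are bounded, so $\lambda_k\to\infty$ and a minimizing $k$ exists. It has $\lambda_k\le3/4$, so (7) satisfies $\alpha y_i<1/2$ for $i\le k$ and defines a ramp. At level $\lambda_k$, the sum of $\Psi$ over this ramp is $\frac12+(k+1)\kappa-\lambda_k-\theta_k\lambda_k^2=0$. Its cost is therefore $\lambda_k$.

*All periods occur.* The quantities $\frac12+(k+1)\kappa-\ell-\theta_k\ell^2$ are nonnegative, and vanish exactly when $\lambda_k=\ell$. So the minimizers of $\lambda_k$ are the maximizers of $\theta_k-k\kappa/\ell^2$.

Now $\theta_k$ is a multiple of $\tanh(\frac k2\ln\alpha)$, so its increments decrease strictly from $\theta_1<1/6$ to $0$. The function $\kappa/\lambda(\kappa)^2$ is continuous. It tends to $0$ as $\kappa\downarrow0$ and is at least $4/9$ at $\kappa=1/4$. Hence each $k$ is the unique minimizer at some price.

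At that price, suppose that an optimal periodic policy has at most $k$ updates per period. Set $g=\infty$ outside its request ages and apply Theorem 1. We obtain a ramp of the form in Theorem 1 with $k'+1\le k$ updates, which is optimal for the original $g$. The lower bound gives $\lambda_{k'}\le\ell$, contradicting uniqueness.

*Unbounded gain.* Fix $k\ge3$ and $\kappa=1/(k+1)$. As $\alpha\downarrow1$ we have $\theta_k\to k/6$. Thus $\lambda_k\le\sqrt{3/(2\theta_k)}\to3/\sqrt k$, while $U(\kappa)>1/2$. ∎

Geometrically growing request ages appear in [1, Lemma 2] as a finite-horizon solution for $g(y)=\alpha y$ with $\alpha>1$. In (7), the decreasing branch supplies a reset, and the same pattern recurs forever.

## V. Forced Updates

Lemma 2 begins by deleting unprofitable slow updates. With exactly $N$ updates this is not allowed. Theorem 2 shows that ramps still solve the forced problem when the budget binds. We now show that otherwise periodic policies can fail altogether.

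A *subshift* is a nonempty closed subset of $\{0,1\}^{\mathbb N}$ that the left shift maps into itself.

**Theorem 5.** *Let the age be linear. Let $X$ be a subshift with no periodic sequence and no occurrence of the word $00$. There are a bounded continuous $g\ge1$ and horizons $T_N$, with $N/T_N$ tending to a positive finite limit, such that:*

1. *$V_=(T_N,N)=24N+O(1)$.*
2. *For each $L$, in any sequence of schedules with $N$ updates and total age $24N+o(N)$, all but $o(N)$ of the length-$L$ blocks of the sequence $\mathbf 1\{y_i>2\}$ occur in $X$.*
3. *No such sequence of schedules consists, apart from $o(N)$ updates, of complete periods of a fixed finite family of periodic policies.*

**Proof:** *A map whose orbits all have the same cost per update.* Define
$$h(x)=\min\left\{\tfrac{43}2(x-2),\ \tfrac47(x-2)\right\},\qquad\Phi(y,c)=\tfrac12y^2+yc-24+h(c)-h(y).$$
For $y\ge0$, the function $\Phi(y,\cdot)$ increases on $\mathbb R$ with slope at least $4/7$. It has a unique zero $G(y)$, which is continuous in $y$. From $h(1)=-43/2$, $h(2)=0$ and $h(9)=4$, we find
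$$G(1)=2,\qquad G(2)=9,\qquad G(9)=1.$$
With $I_0=[1,2]$ and $I_1=[2,9]$, it follows that $G(I_0)\supseteq I_1$ and $G(I_1)\supseteq I_0\cup I_1$.

*The constraint.* Let $K$ be the set of $x$ for which some $\omega\in X$ satisfies $G^t(x)\in I_{\omega_t}$ for all $t\ge0$. The covering relations and a nested intersection of compact sets show that $K$ is nonempty. It is the projection of a closed subset of $[1,9]\times X$, so it is compact. Also $G(K)\subseteq K$.

We have $2\notin K$. Indeed, the only itinerary of the orbit $9,1,2,9,\dots$ that avoids $00$ is the periodic sequence $101101\cdots$. Every point of $K$ therefore has the unique itinerary $\mathbf 1\{G^t(x)>2\}$, which lies in $X$. In particular, $K$ contains no periodic orbit. Define
$$d(y)=\min\{1,\operatorname{dist}(y,K)\},\qquad g(y)=\max\{1,\ G(y)+d(y)\}.$$
Then $g$ is continuous and equals $G$ on $K$. It is bounded, since $G(y)<0$ for large $y$.

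*Part 1.* For any schedule, put $e_i=y_{i+1}-G(y_i)$. Since $y_{i+1}\ge c_i\ge g(y_i)$, we have $e_i\ge d(y_i)\ge0$. The slope bounds on $\Phi$ and $h$ give
$$W(y_i,c_i)-24+h(y_{i+1})-h(y_i)=\Phi(y_i,c_i)+h(y_{i+1})-h(c_i)\ge\tfrac47e_i.\tag{8}$$
Sum (8), and use $h(y_1)\ge-43$ and $x^2/2\ge h(x)$. This gives
$$A_T\ge24N-43+\tfrac47\sum_{i=1}^Ne_i.\tag{9}$$

The continuous map $G:K\to K$ has an invariant probability measure. By Birkhoff's theorem, the averages of $G^t(x)$ converge for some $x\in K$. Take $y_i=G^{i-1}(x)$, $c_i=y_{i+1}$ and $T_N=\sum_{i=1}^{N+1}y_i$. Then $N/T_N$ converges to a point of $[1/9,1]$. For this schedule both sides of (8) vanish, so $A_{T_N}=24N+O(1)$. Together with (9), this proves part 1.

*Part 2.* By uniform continuity of $G$ on $[0,10]$, there is an $\epsilon\in(0,1)$ with the following property. If $e_i,\dots,e_{i+L-1}<\epsilon$, then a point $z\in K$ nearest to $y_i$ satisfies
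$$|y_{i+t}-G^t(z)|<\operatorname{dist}(2,K),\qquad0\le t<L.$$
The block starting at $i$ then agrees with the itinerary of $z$. By (9), $\sum_ie_i=o(N)$, so only $o(N)$ blocks contain an index with $e_i\ge\epsilon$.

*Part 3.* In a periodic policy the $e_i$ cannot all vanish, since its request ages would then form a periodic orbit in $K$. Summing (8) over a period shows that its mean of $W$ exceeds $24$. For a finite family, these means are at least $24+\delta$ for some $\delta>0$. As $W\ge0$, the schedules in part 3 have total age at least $(24+\delta)(N-o(N))$. ∎

For example, $X$ may be the Fibonacci subshift with $0$ as its rarer letter. It may also be a binary recoding of a strictly ergodic subshift of positive entropy [16].

## VI. Numerical Results

We evaluate the formulas of Theorem 4 at five parameter choices.

| $\alpha$ | $\kappa$ | Updates per period | Optimal cost | Best uniform cost |
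|---|---|---|---|---|
| 2 | 0.05 | 1 | 0.550 | 0.550 |
| 2 | 0.025 | 2 | 0.523 | 0.525 |
| 2 | 0.01 | 4 | 0.485 | 0.510 |
| 2 | 0.001 | 7 | 0.449 | 0.501 |
| 1.1 | 0.001 | 42 | 0.285 | 0.501 |

In the third row, the receiver requests three updates back to back, at ages $0.032$, $0.065$ and $0.129$. The last is delivered with age $0.259$. The receiver then stays silent through the range of ages where the constraint is strict. At age $1$ it accepts an unprocessed update, and the cycle restarts. In the last row the ramp climbs slowly, and its cost is about 43% below that of the best uniform policy.

## VII. Conclusions and Discussion

An age-dependent distortion constraint makes the request ages a controlled one-dimensional dynamical system. When updates are optional, and under the hypotheses of Theorems 1 and 2, the complexity of this system does not reach the optimal policy. One ramp is optimal with a price, and two suffice with a budget. For linear age and priced updates, uniform updating loses less than 3.5% under any monotone constraint, but can lose an arbitrarily large factor under a tent-shaped one. When updates are compulsory, optimal schedules can be aperiodic.

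Our proofs use deterministic processing times and a single provider, so that the age alone describes the state between updates. We do not know whether a version of Lemma 2 holds for random processing times or for parallel providers.

## References

[1] M. Bastopcu and S. Ulukus, "Age of information for updates with distortion: Constant and age-dependent distortion constraints," arXiv:1912.13493.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," arXiv:2007.08564.

[4] H. Tang, P. Ciblat, J. Wang, M. Wigger, and R. Yates, "Age of information aware cache updating with file- and age-dependent update durations," arXiv:1909.05930.

[5] G. Yao, C.-C. Wang, and N. B. Shroff, "Age minimization with energy and distortion constraints," arXiv:2302.13479.

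[6] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," arXiv:1601.02284.

[7] Y. Sun and B. Cyr, "Sampling for data freshness optimization: Non-linear age functions," arXiv:1812.07241.

[8] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231.

[9] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 39, 2019.

[10] G. Contreras, "Ground states are generically a periodic orbit," *Invent. Math.*, vol. 205, 2016.

[11] W. Dinkelbach, "On nonlinear fractional programming," *Management Sci.*, vol. 13, 1967.

[12] R. M. Karp, "A characterization of the minimum cycle mean in a digraph," *Discrete Math.*, vol. 23, 1978.

[13] P. C. Gilmore and R. E. Gomory, "Sequencing a one state-variable machine: A solvable case of the traveling salesman problem," *Oper. Res.*, vol. 12, 1964.

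[14] F. J. Beutler and K. W. Ross, "Optimal policies for controlled Markov chains with a constraint," *J. Math. Anal. Appl.*, vol. 112, 1985.

[15] T.-Y. Li and J. A. Yorke, "Period three implies chaos," *Amer. Math. Monthly*, vol. 82, 1975.

[16] F. Hahn and Y. Katznelson, "On the entropy of uniquely ergodic transformations," *Trans. Amer. Math. Soc.*, vol. 126, 1967.
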